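\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\def\tr{^\top}
\def\Re{\mathbb R}
\def\one{\mathbf 1}
\def\cS{\mathcal S}
\def\cH{\mathcal H}

\title{Tight Iteration Bounds for Projective Monotone\\
Linear Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gordon showed that an interior-point method solves a monotone projective
linear complementarity problem (LCP) of size $n$ and rank $k$ in
$O(\sqrt n\ln(1/\epsilon))$ Newton steps of $O(nk^2)$ flops each. We
determine when low rank can also reduce the number of steps. With the best
possible centering parameters and step lengths in the wide neighborhood of
the central path, the worst-case number is $\Theta(n^{1/3}\ln(1/\epsilon))$
for $k=1$ and $\Theta(n^{1/2}\ln(1/\epsilon))$ for every $k\geq2$. The lower
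bounds hold for $\ln(1/\epsilon)$ up to order $n^{1/3}$ and $n^{1/2}$
respectively. The second also holds for potential reduction with exact line
search, with no neighborhood assumption. It comes from a linear program in
two variables, which raises the $\Omega(n^{1/3})$ bound of Todd and Ye for
long-step primal-dual methods to the optimal order.
\end{abstract}

\section{Projective complementarity problems}

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, an LCP asks for nonnegative
vectors $x,y$ with $y=Mx+q$ and $x\tr y=0$. It is \emph{monotone} if
$z\tr Mz\geq0$ for all $z$. Gordon~\cite{gordon} calls it \emph{projective}
of rank $k<n$ if
\[
M=\Phi U+\Pi_0,\qquad \Pi_0=I-\Phi\Phi^\dag,
\]
where $\Phi\in\Re^{n\times k}$ and $U\in\Re^{k\times n}$ have rank $k$. For
these problems he implements each step of the potential-reduction method of
Kojima, Mizuno and Yoshise~\cite{kmy} in $O(nk^2)$ flops. The number of steps
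needed to shrink the gap $x\tr y$ by a factor $\epsilon$ stays at
$O(\sqrt n\ln(1/\epsilon))$. He notes that his step length is conservative,
and suggests a line search.

Since the feasible points are governed by a vector of length $k$, one might
expect a better step rule to remove much of the factor $\sqrt n$ when $k$ is
small. We show that the exponent improves only at $k=1$. There a simple rule
replaces $\sqrt n$ by $n^{1/3}$ (Thm.~\ref{thm:upper}), and no rule in the
wide neighborhood does better. From $k=2$ on, neither such a rule nor the
line search gains more than a constant factor (Thm.~\ref{thm:main}). These
bounds concern the Newton direction used in~\cite{gordon}. They do not apply
to higher-order directions, reweighted barriers~\cite{ls}, or combinatorial
methods for fixed dimension~\cite{megiddo}.

The closest earlier lower bounds are those of Todd~\cite{todd} and Todd and
Ye~\cite{toddye}: long-step primal-dual methods in a wide neighborhood can
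need $\Omega(n^{1/3})$ steps to reduce the gap of a linear program by a
constant factor. Vladu~\cite{vladu} recently asked whether the upper bound
can be lowered toward this value. For the methods considered here, our
two-variable example shows that it cannot.

Larger exponents were known for particular step rules. Bertsimas and
Luo~\cite{bl} showed that the square-root bound is tight for several
potential-reduction methods for linear programming, even with line search.
Mut and Terlaky~\cite{mt}, building on the redundant Klee--Minty cubes
of~\cite{dnt}, obtained every exponent below $1/2$ for a predictor-corrector
method. The exponential bound of Allamigeon et al.~\cite{abgj} covers the
wide neighborhood, but it needs an enormous $\ln(1/\epsilon)$ and does not
address the factor multiplying it. We know of no earlier bound of order
$\sqrt n\ln(1/\epsilon)$ that holds for all step rules in the wide
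neighborhood, even with unbounded rank.

\section{Newton steps}
\label{sec:newton}

It will help to treat LCPs and linear programs together. Let
$\mathcal F\subset\Re^{2n}$ be an affine space that is \emph{monotone},
meaning that $(x-x')\tr(y-y')\geq0$ for any two of its points. For an LCP,
$\mathcal F$ is defined by $y=Mx+q$. A point of $\mathcal F$ is
\emph{feasible} if it is nonnegative, and \emph{strictly feasible} if it is
positive. Write
\[
p=x\circ y,\qquad G=x\tr y,\qquad \mu=G/n,
\]
where $\circ$ is the elementwise product. Unmarked norms are Euclidean.

A \emph{Newton step} with centering parameter $\beta\in[0,1]$ and length
$\theta\geq0$ moves from a strictly feasible $(x,y)$ to a feasible
$(x^+,y^+)$ such that
\begin{equation}
\label{eq:step}
y\circ(x^+-x)+x\circ(y^+-y)=\theta g,\qquad g=\beta\mu\one-p.
\end{equation}
Smaller values of $\theta$ give the other points of the segment between
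them. Rearranging~(\ref{eq:step}) gives the \emph{cross products}
\begin{equation}
\label{eq:cross}
x^+\circ y+x\circ y^+=(2-\theta)p+\theta\beta\mu\one,
\end{equation}
and summing~(\ref{eq:step}) and using monotonicity gives
\begin{equation}
\label{eq:mu}
\mu^+\geq(1-\theta(1-\beta))\mu.
\end{equation}
Up to an additive constant, the potential of~\cite{gordon,kmy} is
\[
V=\sqrt n\ln\mu+\psi,\qquad
\psi=\sum_i\ln\frac{\mu}{p_i}
=\sum_i\Bigl(\frac{p_i}{\mu}-1-\ln\frac{p_i}{\mu}\Bigr)\geq0.
\]

A \emph{run} is a finite sequence of consecutive Newton steps. It
\emph{succeeds} if its final gap is at most $\epsilon$ times its initial gap.
We consider two kinds of run.
\begin{itemize}
\item In a \emph{$\gamma$-wide run}, where $0<\gamma\leq1$, every step has
$\theta\leq2$, and every iterate except possibly the last satisfies
$p\geq\gamma\mu\one$. Otherwise $\beta$ and $\theta$ are arbitrary. They may
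change at each step, and may be planned with full knowledge of the problem.
(The full Newton step is $\theta=1$.)
\item In a \emph{line-search run}, $\beta=n/(n+\sqrt n)$, as
in~\cite{gordon}. Every step except possibly the last has the property that
no shorter step gives a smaller $V$. This includes minimizing $V$ over all
feasible $\theta$, and stopping at the first local minimum. There is no
neighborhood and no cap on $\theta$.
\end{itemize}

\section{The length of the central path}

If a monotone LCP has a strictly feasible point, then for each $t>0$ it has a
unique strictly feasible point $(x(t),y(t))$ with $p=t\one$, and this point
depends smoothly on $t$~\cite{kmny}. These points form the central path.
Define its length between $s$ and $t$ by
\[
\Lambda(s,t)=\int_s^t
\Bigl\|\frac{d\ln x(t')}{dt'}\Bigr\|_3+
\Bigl\|\frac{d\ln y(t')}{dt'}\Bigr\|_3\,dt',
\]
with logarithms taken elementwise. The derivatives $u,v$ of $\ln x,\ln y$
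with respect to $\ln t$ satisfy $u+v=\one$ and $u\tr v\geq0$. So
$\|u\|^2+\|v\|^2\leq n$, and
\begin{equation}
\label{eq:length}
\Lambda(s,t)\leq\sqrt{2n}\,\ln(t/s).
\end{equation}

Counting steps by an integral along the path goes back to Sonnevend, Stoer
and Zhao~\cite{ssz}. We do so for the algorithm in Fig.~\ref{fig:alg}, a
version of the largest-step method (see~\cite{gonzaga}). There
$(\Delta x(s),\Delta y(s))$ denotes the solution of
\[
\Delta y=M\Delta x,\qquad y\circ\Delta x+x\circ\Delta y=s\one-p.
\]
This solution is affine in $s$. So an iteration needs one Newton system with
two right-hand sides, and the roots of one quartic.

\begin{figure}[t]
\hrule\medskip
In: monotone LCP; strictly feasible $x,y$ with $\|p-\mu\one\|\leq\mu/10$;
$\epsilon\in(0,\frac12]$.\\
Out: strictly feasible $x,y$ with at most $\epsilon$ times the initial gap.
\begin{enumerate}
\item Set $t\leftarrow\mu$ and $t_{\rm end}\leftarrow\epsilon\mu/2$.
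\item Find the least $t^+\in[t_{\rm end},t]$ such that
$\|\Delta x(s)\circ\Delta y(s)\|\leq s/10$ for all $s\in[t^+,t]$.
\item Add $(\Delta x(t^+),\Delta y(t^+))$ to $(x,y)$, and set
$t\leftarrow t^+$.
\item If $t>t_{\rm end}$, go to step 2.
\end{enumerate}
\hrule
\caption{Largest-step algorithm.}
\label{fig:alg}
\end{figure}

\begin{lemma}
\label{lem:alg}
The algorithm of Fig.~\ref{fig:alg} produces a successful $\frac45$-wide run.
It takes at most $1+10\Lambda(\epsilon\mu_0/2,\mu_0)$ steps, where $\mu_0$ is
the initial value of $\mu$.
\end{lemma}

The proofs of all lemmas are collected in the appendix.

\section{A result on rank one}

At rank one the central path is shorter than~(\ref{eq:length}) suggests. We
prove this by charging the cubes of the coordinate speeds to the change in a
bounded quantity. That idea comes from M\k{a}dry~\cite{madry}, and
Vladu~\cite{vladu} used it to obtain the exponent $1/3$ for symmetric
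M-matrices, whose sign pattern keeps the cubes from cancelling. We have
neither symmetry nor a sign pattern. In their place we use four separate
charges, each free of cancellation.

\begin{theorem}
\label{thm:upper}
If $M$ is monotone and $M-I$ has rank at most one, then
$\Lambda(s,t)=O(n^{1/3}(1+\ln(t/s)))$, with an absolute constant. In
particular, on any monotone projective LCP of rank one, the algorithm of
Fig.~\ref{fig:alg} takes $O(n^{1/3}\ln(1/\epsilon))$ steps.
\end{theorem}

\begin{proof}
Write $M=I+\phi\nu\tr$ with $\|\phi\|=\|\nu\|$. Parametrize the path by
$\tau=\ln\sqrt t$, and let a dot denote $d/d\tau$. Define
\[
d_i=\frac{x_i}{x_i+y_i},\qquad
\eta_i=\frac{\sqrt t}{x_i+y_i},\qquad
W=\frac{\nu\tr\dot x}{\sqrt t},\qquad
\sigma_i=\eta_i\phi_iW,
\]
so that $\eta_i^2=d_i(1-d_i)$. Differentiating $y=Mx+q$ and $x_iy_i=t$ gives
\begin{equation}
\label{eq:speeds}
\dot x_i/x_i=2(1-d_i)-\sigma_i,\qquad \dot y_i/y_i=2d_i+\sigma_i.
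\end{equation}
The length per unit of $\tau$ is therefore at most $4n^{1/3}+2\|\sigma\|_3$.
By H\"older's inequality, it suffices to show that
$\int\|\sigma\|_3^3\,d\tau=O(n)$ on each interval of length one. We may
assume $\phi\neq0$. From~(\ref{eq:speeds}),
\begin{equation}
\label{eq:ddot}
\dot d_i=2\eta_i^2(1-2d_i-\sigma_i),\qquad
|\dot\eta_i|\leq\eta_i(1+|\sigma_i|).
\end{equation}
Also $\dot x_i/\sqrt t=2\eta_i-d_i\phi_iW$, so
\[
JW=f,\qquad\text{where}\quad
J=1+\sum_i\phi_i\nu_id_i,\quad f=2\sum_i\nu_i\eta_i.
\]

We first write $J$ as a sum of nonnegative terms. Let $a=(\phi+\nu)/2$ and
$b=(\phi-\nu)/2$. These vectors are orthogonal, so
$0\leq b\tr Mb=\|b\|^2-\|b\|^4$, and $\|b\|\leq1$. With
$\rho_i=\sqrt{a_i^2+b_i^2}$ we have $|\phi_i|,|\nu_i|\leq\sqrt2\rho_i$ and
\begin{equation}
\label{eq:J}
J=(1-\|b\|^2)+\sum_ia_i^2d_i+\sum_ib_i^2(1-d_i)\geq\sum_i\rho_i^2\eta_i^2.
\end{equation}

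Next we show that $f$ changes slowly. Let
$F=2\sqrt2\sum_i\rho_i\eta_i\geq|f|$. By (\ref{eq:ddot}) and~(\ref{eq:J}),
\[
|\dot f|,\ |\dot F|\ \leq\ F+4|W|\sum_i\rho_i^2\eta_i^2
\ \leq\ F+4|f|\ \leq\ 5F.
\]
Let $F_0$ be the maximum of $F$ on our interval, so that $F\geq e^{-5}F_0$
there. Cauchy--Schwarz and~(\ref{eq:J}) give $F^2\leq8nJ$. Hence, throughout
the interval,
\[
J\geq\lambda:=e^{-10}F_0^2/(8n).
\]

Now let $K$ be any one of the four sums
\[
\sum_{\phi_i>0}a_i^2d_i,\quad\sum_{\phi_i<0}a_i^2d_i,\quad
\sum_{\phi_i>0}b_i^2(1-d_i),\quad\sum_{\phi_i<0}b_i^2(1-d_i).
\]
Let $R$ be the same sum with $\eta_i^2|\sigma_i|$ in place of $d_i$ or
$1-d_i$. Since $|\sigma_i|^3\leq2W^2\rho_i^2\eta_i^2|\sigma_i|$, it is enough
to show $\int W^2R\,d\tau=O(n)$ in each of the four cases.

Within one sum all the $\sigma_i$ have the same sign, that of $f$ or that of
$-f$. So~(\ref{eq:ddot}) gives $\dot K=E\mp2\operatorname{sgn}(f)R$, where
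$|E|\leq2K$ and the choice of sign does not depend on $\tau$. Using
$J\geq(K+\lambda)/2$,
\[
W^2R\leq\frac{4f^2R}{(K+\lambda)^2}
=\pm\frac{2f|f|(E-\dot K)}{(K+\lambda)^2}
\leq\frac{4F_0^2}{\lambda}\pm2f|f|\,\frac{d}{d\tau}\frac1{K+\lambda}.
\]
The function $f|f|$ is bounded by $F_0^2$, and its derivative by $10F_0^2$.
Integrating the last term by parts, we get
$\int W^2R\,d\tau\leq28F_0^2/\lambda=O(n)$.

Finally, a projective matrix has $M-I=\Phi(U-\Phi^\dag)$, so the second claim
follows from the first and Lemma~\ref{lem:alg}.
\end{proof}

\section{The examples}
\label{sec:examples}

We build one example for each $k\in\{1,2\}$. Each consists of the pairs
$(x,y)$ such that, for some $w\in\Re^k$,
\begin{equation}
\label{eq:form}
y=Dx+Aw-b,\qquad A\tr x=c.
\end{equation}
Here $D$ is diagonal and nonnegative, so the space is monotone. The matrix
$A$ has full column rank, so $(x,y)$ determines $w$. In
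Sec.~\ref{sec:projective} we will turn the examples into projective LCPs.

Let $L=\ln(1/\epsilon)$, let $P\geq2$ be a parameter, and put $\xi=10^{-4}$.
Define a grid spacing $h$, and assume that it is small:
\begin{equation}
\label{eq:h}
h=\Bigl(\frac{P}{\xi n}\Bigr)^{1/(4-k)},\qquad L\geq5,\qquad Lh\leq10^{-4}.
\end{equation}
Let $m=\lceil(L+4)/h\rceil$ and $\cS=\{-m,\dots,m\}$, so that
$|\cS|\leq h^{-2}<n$. Each $i\in\cS$ indexes one coordinate, and has a grid
point $s_i=e^{ih}$. The remaining $n-|\cS|$ coordinates form a set $\cH$, and
are identical.

\paragraph{Example 1.} With $\omega_i=h/\sqrt{s_i}$, the equations are
\begin{gather*}
y_i=x_i/\omega_i+w_1-s_i\quad(i\in\cS),\qquad y_j=w_1\quad(j\in\cH),\\
\sum_{\cS}x_i+\sum_{\cH}x_j=\sum_{\cS}\omega_is_i.
\end{gather*}

\paragraph{Example 2.} The equations are
\begin{gather*}
y_i=w_2-2s_iw_1+s_i^2\quad(i\in\cS),\qquad y_j=w_1\quad(j\in\cH),\\
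\sum_{\cS}x_i=1,\qquad\sum_{\cH}x_j=2\sum_{\cS}s_ix_i.
\end{gather*}
This is a linear program together with its dual. The program minimizes $w_2$
above a family of tangents to the parabola $w_2=w_1^2$, with the constraint
$w_1\geq0$ repeated $|\cH|$ times. A finely discretized planar curve was used
against Karmarkar's algorithm by Powell~\cite{powell}, and repeated
constraints were used to steer the central path in~\cite{dnt}.

\medskip
Each example has a central point with $w_1=1$, which will be our starting
point. In Example~1, set $w_1=1$ and solve $p_i=t$ for each $x_i>0$. As $t$
goes from $0$ to $\infty$, the sum of all the $x_i$ increases continuously
from $\sum_\cS\omega_i\max(s_i-1,0)$ to $\infty$, so it takes the required
value. In Example~2, set $w=(1,1+z)$ with $z>0$, and put $x_i=t/y_i$ for all
$i$, where $1/t=\sum_\cS1/y_i$. The remaining equation is
$|\cH|=2\sum_\cS s_i/y_i$. Its right side decreases from $\infty$ to $0$ as
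$z$ increases, so it has a solution.

The idea behind both examples is the same. If every product is $O(\mu)$, then
by~(\ref{eq:cross}) every cross product is an $O(1/n)$ fraction of the gap.
But moving $w_1$ past several grid points creates a cross product that is a
fraction of order $h^3$ of the gap in Example~1, and of order $h^2$ in
Example~2. The choice~(\ref{eq:h}) makes such a move impossible.

\begin{lemma}
\label{lem:speed}
In Example $k$, take a Newton step with $\theta\leq P$ from a point with
$|\ln w_1|\leq L$ and $p\leq P\mu\one$. If $k=1$, assume also that
$p^+\leq P\mu\one$. Let $g_\cS$ be the restriction of $g$ to $\cS$. Then
\begin{enumerate}
\item[(a)] $w_1^{1+k/2}\leq G\leq5w_1^{1+k/2}$;
\item[(b)] $|w_1^+-w_1|\leq4hw_1$;
\item[(c)] $\theta(1-\beta)\leq120h+9\xi\theta h\|g_\cS\|/(P\mu)$.
\end{enumerate}
\end{lemma}

\section{Proof of the lower bound}

Lemma~\ref{lem:speed} assumes an upper bound on the products, which neither
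kind of run is required to obey. Our remaining task is to show that the bound
holds anyway. For line-search runs we use the following fact, valid in any
monotone affine space.

\begin{lemma}
\label{lem:search}
Take a Newton step with $\beta=n/(n+\sqrt n)$ to a strictly feasible point,
and suppose no shorter step gives a smaller $V$. If
$\psi,\theta\leq\sqrt n/20$, then $\psi^+\leq\max(\psi,1,10\theta)$.
\end{lemma}

\begin{theorem}
\label{thm:examples}
Assume~(\ref{eq:h}), and start from the central point with $w_1=1$. No run of
at most $L/(20h)$ steps succeeds in either of these cases:
\begin{enumerate}
\item[(i)] the run is $\gamma$-wide, in Example 1 or 2 with $P=32/\gamma$;
\item[(ii)] the run is a line-search run, in Example 2 with $P=10^{12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We will show by induction that every step meets the hypotheses of
Lemma~\ref{lem:speed} and has $G^+\geq G/2$. By part~(b), each such step
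changes $\ln w_1$ by at most $5h$, so $|\ln w_1|\leq L/4$ throughout. By
part~(a), the initial gap is at most $5$ and the final gap is at least
$e^{-L/2}/2$. Since $L\geq5$, their ratio exceeds $e^{-L}=\epsilon$, and the
theorem follows.

\emph{Case (i).} The induction hypothesis is that after $l$ steps
\[
p\leq R_l\mu\one,\qquad R_l=\frac{16}{\gamma}(1+80000h^2)^l.
\]
This holds for $l=0$. For $l\leq L/(20h)$ we have
$R_l\leq(16/\gamma)e^{4000Lh}\leq P$.

Write $R=R_l$. The two terms on the left of~(\ref{eq:cross}) have product
$p_ip_i^+$. So the inequality of arithmetic and geometric means gives
\[
\sqrt{p_i^+}\leq\Bigl(1-\frac\theta2\Bigr)\sqrt{p_i}
+\frac{\theta\beta\mu}{2\sqrt{p_i}}
\leq\sqrt{R\mu}\,\Bigl(1-\frac\theta2+\frac{\theta\beta}8\Bigr),
\]
where we used $\theta\leq2$ and $p_i\geq\gamma\mu\geq16\mu/R$. In particular
$p^+\leq P\mu\one$, so Lemma~\ref{lem:speed} applies. Squaring and
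using~(\ref{eq:mu}),
\begin{equation}
\label{eq:growth}
p_i^+\leq R\mu^++R\mu\,\frac{\theta^2-3\theta\beta}{4}.
\end{equation}
Since $\|g_\cS\|\leq P\mu/h$, part~(c) gives
$\theta(1-\beta)\leq120h+\theta/1000$. Hence $\mu^+\geq\mu/2$.

If $\beta\geq2/3$, the last term of~(\ref{eq:growth}) is nonpositive. If
$\beta<2/3$, the bound from part~(c) implies $\theta\leq400h$, and that term
is at most $80000h^2R\mu^+$. Either way, $p^+\leq R_{l+1}\mu^+\one$.

\emph{Case (ii).} Here $h=10^8/\sqrt n$, and~(\ref{eq:h}) implies
$\sqrt n\geq5P$. The induction hypothesis is $\psi\leq P/4$; initially
$\psi=0$. Since $z-1-\ln z\geq z/2-1$ for $z>0$, the hypothesis gives
$p_i/\mu\leq2\psi+2\leq P$.

We claim that the step of length $\theta_0=P/40$ is not feasible. Suppose it
is. Then~(\ref{eq:cross}) is nonnegative, which forces $p\leq2\mu\one$. On
$(0,2]$ we have $(z-1)^2\leq4(z-1-\ln z)$, so
$\|p-\mu\one\|\leq\sqrt P\mu$. Therefore
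\[
\|g\|\leq\sqrt n(1-\beta)\mu+\sqrt P\mu\leq2\sqrt P\mu.
\]
Part~(c) now reads
\[
\frac{\theta_0}{\sqrt n+1}\leq
\frac{1.2\cdot10^{10}+0.18\,\theta_0}{\sqrt n},
\]
which is false for $\theta_0=2.5\cdot10^{10}$. This proves the claim.

So the actual step has $\theta<P/40$. Then Lemma~\ref{lem:speed} applies,
and~(\ref{eq:mu}) gives $G^+\geq G/2$. Unless the step is the last one,
Lemma~\ref{lem:search} gives $\psi^+\leq P/4$.
\end{proof}

For Example~2, case~(i) is the promised bound for linear programs in two
variables. When $L$ is constant this program is also well conditioned. Its
coefficients are bounded, the point $w=(1,2)$ has all slacks at least $1$,
and the objective vector $(0,1)$ is a positive combination of the rows
$(1,0)$ and $(-2,1)$. So the program and its dual stay feasible under
perturbations of small constant norm, and Renegar's condition number is
$O(\sqrt n)$. Dunagan, Spielman and Teng~\cite[Sec.~1.7]{dst} asked whether a
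polynomial lower bound could be proved for a well-conditioned program.

\section{Lower bound for projective LCPs}
\label{sec:projective}

Let $(x^0,y^0,w^0)$ be the starting point of one of the examples. For
$\delta>0$, replace~(\ref{eq:form}) by
\begin{equation}
\label{eq:perturb}
y=Dx+\delta(x-x^0)+Aw-b,\qquad A\tr x=c+\delta(w-w^0).
\end{equation}
Eliminating $w$ gives an LCP with matrix $D+\delta I+AA\tr/\delta$, and
$(x^0,y^0)$ is on its central path.

We claim that Thm.~\ref{thm:examples} holds for this LCP once $\delta$ is
small enough. If not, there are successful runs of at most $L/(20h)$ steps
for a sequence $\delta\to0$. Cut each run at its first success, and pass to a
subsequence in which all have the same length. We extract a limit one iterate
at a time.

Suppose some iterate converges to a positive limit.
Summing~(\ref{eq:cross}) gives
\[
0\leq y\tr x^++x\tr y^+=(2-\theta(1-\beta))G\leq2G.
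\]
So the next iterate is bounded, and so is $\theta$, for either kind of run.
Since $A$ has full column rank, $w^+$ is bounded too. Along a subsequence,
the step therefore converges to a Newton step for~(\ref{eq:form}). If the new
iterate is not the last, its gap is at least $\epsilon$ times the initial
gap. It also satisfies $p^+\geq\gamma\mu^+\one$, or else has potential at
most the initial one. In both cases its products stay away from zero, so its
limit is positive and we can continue. The conditions defining each kind of
run pass to the limit by continuity. We obtain a successful run that
contradicts Thm.~\ref{thm:examples}.

Fix such a $\delta$, let $E=(D+\delta I)^{1/2}$, and change variables to $Ex$
and $E^{-1}y$. This preserves the products, the potential
and~(\ref{eq:step}). The matrix becomes
\[
M=I+BB\tr,\qquad B=E^{-1}A/\sqrt\delta.
\]
Take any $\Phi$ of full column rank whose range contains that of $B$, and let
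$U=\Phi^\dag M$. Then $\Pi_0M=\Pi_0$, so $M=\Phi U+\Pi_0$. Moreover $U$ has
full rank, and $\Phi U=\Phi\Phi^\dag+BB\tr$ is positive semidefinite. Thus
Example~1 yields a projective LCP of rank one, and Example~2 yields one of
every rank from $2$ to $n-1$. Substituting the values of $h$ gives our main
result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let
$1\leq k<n$ and $0<\gamma\leq1$, and put
\[
N=\begin{cases}(\gamma n)^{1/3}&\text{if }k=1,\\
(\gamma n)^{1/2}&\text{if }k\geq2.\end{cases}
\]
Whenever $5\leq\ln(1/\epsilon)\leq c_0N$, there is a projective LCP of size
$n$ and rank $k$, with symmetric positive definite matrix, and a point on its
central path from which every successful $\gamma$-wide run has at least
$c_0N\ln(1/\epsilon)$ steps. For $k\geq2$, the same statement holds for
line-search runs, with $N=\sqrt n$.
\end{theorem}

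For fixed $\gamma\leq4/5$, the algorithm of Fig.~\ref{fig:alg} matches these
bounds up to a constant factor, by Thm.~\ref{thm:upper} when $k=1$ and by
Lemma~\ref{lem:alg} and~(\ref{eq:length}) when $k\geq2$. For the line search
that minimizes the potential, the matching upper bound is that
of~\cite{gordon,kmy}.

\begin{thebibliography}{99}

\bibitem{gordon} G.~J. Gordon. Fast solutions to projective monotone linear
complementarity problems. arXiv:1212.6958, 2012.

\bibitem{kmy} M.~Kojima, S.~Mizuno, and A.~Yoshise. An $O(\sqrt nL)$
iteration potential reduction algorithm for linear complementarity problems.
\emph{Math. Programming}, 50:331--342, 1991.

\bibitem{ls} Y.~T. Lee and A.~Sidford. Path finding methods for linear
programming. In \emph{FOCS}, 2014.

\bibitem{megiddo} N.~Megiddo. Linear programming in linear time when the
dimension is fixed. \emph{J. ACM}, 31:114--127, 1984.

\bibitem{todd} M.~J. Todd. A lower bound on the number of iterations of
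primal-dual interior-point methods for linear programming. In
\emph{Numerical Analysis 1993}. Longman, 1994.

\bibitem{toddye} M.~J. Todd and Y.~Ye. A lower bound on the number of
iterations of long-step primal-dual linear programming algorithms.
\emph{Ann. Oper. Res.}, 62:233--252, 1996.

\bibitem{vladu} A.~Vladu. Breaking the barrier of self-concordant barriers:
faster interior point methods for M-matrices. arXiv:2504.20619, 2025.

\bibitem{bl} D.~Bertsimas and X.~Luo. On the worst case complexity of
potential reduction algorithms for linear programming.
\emph{Math. Programming}, 77:321--333, 1997.

\bibitem{mt} M.~Mut and T.~Terlaky. A tight iteration-complexity upper bound
for the MTY predictor-corrector algorithm via redundant Klee--Minty cubes.
Optimization Online, 2014.

\bibitem{dnt} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior
point methods? Klee--Minty cubes tighten iteration-complexity bounds.
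\emph{Math. Programming}, 113:1--14, 2008.

\bibitem{abgj} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
\emph{SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

\bibitem{kmny} M.~Kojima, N.~Megiddo, T.~Noma, and A.~Yoshise. \emph{A
Unified Approach to Interior Point Algorithms for Linear Complementarity
Problems}. Springer, 1991.

\bibitem{ssz} G.~Sonnevend, J.~Stoer, and G.~Zhao. On the complexity of
following the central path of linear programs by linear extrapolation II.
\emph{Math. Programming}, 52:527--553, 1991.

\bibitem{gonzaga} C.~C. Gonzaga. The largest step path following algorithm
for monotone linear complementarity problems. \emph{Math. Programming},
76:309--332, 1997.

\bibitem{madry} A.~M\k{a}dry. Navigating central path with electrical flows:
from flows to matchings, and back. In \emph{FOCS}, 2013.

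\bibitem{powell} M.~J.~D. Powell. On the number of iterations of Karmarkar's
algorithm for linear programming. \emph{Math. Programming}, 62:153--197,
1993.

\bibitem{dst} J.~Dunagan, D.~A. Spielman, and S.-H. Teng. Smoothed analysis
of interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Suppose $(x,y)$ is strictly feasible, $t\leq\mu$, and $p=t(\one+\eta)$ with
$\|\eta\|\leq1/10$. These conditions hold initially.

We first bound the distance to the path. Write $x_i=x_i(t)e^{\alpha_i}$ and
$z_i=2\sinh(\alpha_i/2)$. Monotonicity, applied to $(x,y)$ and $(x(t),y(t))$,
gives
\[
\|z\|^2\leq\sum_i\eta_i(1-e^{-\alpha_i})
\leq\sum_i|\eta_i||z_i|(1+|z_i|)\leq\tfrac1{10}\|z\|(1+\|z\|).
\]
So $\|\ln x-\ln x(t)\|\leq\|z\|\leq1/9$. The same holds for $y$.

Now take $s\leq t$ with $\Lambda(s,t)\leq1/10$, and write
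$x(s)=x\circ(\one+a)$ and $y(s)=y\circ(\one+b)$. Then
\[
\|\ln(\one+a)\|_4+\|\ln(\one+b)\|_4\leq\tfrac29+\tfrac1{10}<\tfrac13.
\]
It follows that $\|a\|_4+\|b\|_4\leq0.4$, that $\|a\circ b\|\leq0.04$, and
that $1/1.4\leq p_i/s\leq1.4$. Let $u_i=\Delta x_i(s)/x_i$ and
$v_i=\Delta y_i(s)/y_i$. The Newton equation and monotonicity give
\[
(u-a)+(v-b)=a\circ b,\qquad\sum_ip_i(u_i-a_i)(v_i-b_i)\geq0.
\]
Hence $\|u-a\|^2+\|v-b\|^2\leq(1.4\cdot0.04)^2$, and so
$\|u\|_4+\|v\|_4\leq0.48$. The step with target $s$ therefore leads to a
positive point, and
\[
\|\Delta x(s)\circ\Delta y(s)\|\leq1.4\,s\,(0.24)^2<s/10.
\]
So each iteration except the last covers length at least $1/10$.

After a step with target $s$ the products are
$s\one+\Delta x(s)\circ\Delta y(s)$. They are positive for all $s\in[t^+,t]$,
so by continuity the new iterate is positive. It satisfies
$\|p^+-t^+\one\|\leq t^+/10$ by construction, and $\mu^+\geq t^+$ by
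monotonicity. Our conditions are thus maintained. Each step has $\theta=1$
and $\beta=t^+/\mu\leq1$, and each iterate has $p_i\geq0.9t\geq\frac45\mu$.
The final value of $\mu$ is at most $1.1t_{\rm end}<\epsilon\mu_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
In this proof we write $w$ for $w_1$, and $\Delta$ for the change in a
quantity over the step. By~(\ref{eq:cross}) and~(\ref{eq:h}),
\begin{equation}
\label{eq:small}
x_i^+y_i+x_iy_i^+\leq3P\mu,\qquad P\mu=\xi h^{4-k}G.
\end{equation}
Let $r_i=s_i/w-1$. Call $i\in\cS$ \emph{near} if $|r_i|<2h$, and \emph{far}
otherwise. For any $w>0$ there are at most five near indices, and
\begin{equation}
\label{eq:far}
\sum_{\rm far}r_i^{-2}\leq7h^{-2}.
\end{equation}
To see~(\ref{eq:far}), note that the values $r_i\geq-1/2$ are spaced at least
$h/2$ apart, so they contribute at most
$2\sum_{j\geq4}(jh/2)^{-2}\leq3h^{-2}$. The others contribute at most
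$4|\cS|\leq4h^{-2}$.

\medskip\noindent\emph{Example 1.}
Let $X=\sum_\cH x_j$ and $\eta_i=\min(x_i,\omega_iy_i)$. Since
$x_i-\omega_iy_i=\omega_i(s_i-w)$, we have
$x_i=\eta_i+\omega_i\max(s_i-w,0)$. Therefore
\[
X=\chi(w)-\sum_\cS\eta_i,\qquad
\chi(w)=\sum_\cS\omega_i\min(s_i,w)=h\sqrt w\sum_\cS e^{-|ih-\ln w|/2}.
\]
Comparing the last sum with an integral, and using $|\ln w|\leq mh-4$, gives
$3\sqrt w\leq\chi(w)\leq4.1\sqrt w$. Now
\[
G=wX+\sum_\cS p_i\leq4.1w^{3/2}+\xi hG.
\]
So $G\leq5w^{3/2}$, and $P\mu\leq h^3w^{3/2}/40$.

Suppose $w^+<(1-4h)w$. Choose a grid point $s_i\in[(1-3h)w,(1-h)w]$. Then
$y_i\geq hw$ and $x_i^+\geq\omega_i(s_i-w^+)\geq h^2\sqrt w$, which
contradicts~(\ref{eq:small}). Suppose instead $w^+>(1+4h)w$. Choose
$s_i\in[(1+h)w,(1+3h)w]$. Then $y_i^+\geq hw$ and $x_i\geq h^2\sqrt w/2$,
again a contradiction. This proves~(b).

The product of $x_i$ and $\omega_iy_i$ is $\omega_ip_i$, and the larger of
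them is at least $\omega_i|s_i-w|$. So
\[
\eta_i\leq\sqrt{\omega_ip_i},\qquad\eta_i|s_i-w|\leq p_i.
\]
Use the first bound for near indices and the second for far ones. By
Cauchy--Schwarz and~(\ref{eq:far}), $\sum_{\rm far}1/|r_i|\leq\sqrt7h^{-2}$.
Hence
\[
\sum_\cS\eta_i\leq(5h^2+0.07h)\sqrt w\leq h\sqrt w.
\]
So $X\geq2\sqrt w$, which completes~(a).

Because $p^+\leq P\mu\one$ and~(b) holds, the same estimate at the new point
gives $\sum_\cS\eta_i^+\leq h\sqrt w$. Also
$|\chi(w^+)-\chi(w)|\leq4h\chi(w)$, term by term. So
$|\Delta X|\leq17.4h\sqrt w$. Summing~(\ref{eq:step}) over $\cH$,
\[
\theta\Bigl|\sum_\cH g_j\Bigr|=|w\Delta X+X\Delta w|\leq34hw^{3/2}.
\]
By~(\ref{eq:step}) and~(\ref{eq:small}), $\theta|g_i|\leq3P\mu$, so
$\theta|\sum_\cS g_i|\leq hw^{3/2}$. The entries of $g$ sum to
$-(1-\beta)G$. Therefore $\theta(1-\beta)\leq35h$, which implies~(c).

\medskip\noindent\emph{Example 2.}
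Let $z=w_2-w^2$, so that $y_i=w^2r_i^2+z$ for $i\in\cS$. Some grid point has
$|r_i|\leq h$, so $z\geq-h^2w^2$. Consequently
\begin{equation}
\label{eq:slack}
y_i\geq\tfrac34w^2r_i^2\qquad\text{for far }i.
\end{equation}
The $x_i$ with $i\in\cS$ form a probability vector. Let
$\bar s=\sum_\cS s_ix_i$. Then $G=2w\bar s+\sum_\cS p_i$, and Jensen's
inequality gives
\[
(\bar s-w)^2-h^2w^2\leq\sum_\cS p_i\leq\xi G.
\]
So $(1-\xi)G\leq2w(w+hw+\sqrt{\xi G})$, which forces $G\leq3w^2$. It follows
that $w/2\leq\bar s\leq2w$, and so $G\geq w^2$. This proves~(a), and shows
that $P\mu\leq3\xi h^2w^2$.

By~(\ref{eq:far}) and~(\ref{eq:slack}), $\sum_{\rm far}x_i\leq28\xi<1/2$. So
some near index $j$ has $x_j\geq1/10$. From $p_j\leq P\mu$
and~(\ref{eq:small}) we get $y_j,y_j^+\leq h^2w^2/2$. For $l=j\pm1$,
feasibility of the new point then gives
\[
(s_l-s_j)(s_l+s_j-2w^+)=y_l^+-y_j^+\geq-h^2w^2/2.
\]
Here $|s_l-s_j|\geq hw/2$ and $|s_l+s_j-2w|\leq6hw$. Taking $l=j+1$ gives
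$w^+\leq(1+4h)w$, and taking $l=j-1$ gives $w^+\geq(1-4h)w$. This proves~(b).

Since $z\leq y_j$ and $z^+=y_j^+-(s_j-w^+)^2$, we have $|z|\leq h^2w^2$ and
$|z^+|\leq36h^2w^2$. So for far $i$,
\[
|\Delta y_i|=|-2wr_i\Delta w+(\Delta w)^2+\Delta z|\leq35h|r_i|w^2.
\]
By~(\ref{eq:step}), $\Delta x_i=(\theta g_i-x_i\Delta y_i)/y_i$.
With~(\ref{eq:slack}) this gives
\[
|r_i\Delta x_i|\leq\frac{4\theta|g_i|}{3w^2|r_i|}+47hx_i
\qquad\text{for far }i.
\]
The near indices contribute at most $4h$ to $\sum_\cS|r_i\Delta x_i|$. Since
$\sum_\cS\Delta x_i=0$, we have $\Delta\bar s=w\sum_\cS r_i\Delta x_i$.
Cauchy--Schwarz and~(\ref{eq:far}) now give
\[
|\Delta\bar s|\leq51hw+\frac{4\theta\|g_\cS\|}{hw}.
\]
Summing~(\ref{eq:step}) over $\cH$ gives
$\theta\sum_\cH g_i=2w\Delta\bar s+2\bar s\Delta w$. Also
$|\sum_\cS g_i|\leq\|g_\cS\|/h$. The entries of $g$ sum to $-(1-\beta)G$, so
\[
\theta(1-\beta)G\leq118hw^2+9\theta\|g_\cS\|/h.
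\]
Dividing by $G$, and using $G\geq w^2$ and $G=P\mu/(\xi h^2)$, proves~(c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Assume $\theta>0$. Write $p(\tau)$, $\mu(\tau)$, $\psi(\tau)$ and $V(\tau)$
for the values after a step of length $\tau\in[0,\theta]$, with a dot for
$d/d\tau$. Symbols without an argument refer to $\tau=0$. Let $t=\beta\mu$.
Then $\mu-t=t/\sqrt n$, and monotonicity gives
\[
\mu(\tau)=\mu-\tau t/\sqrt n+\Gamma\tau^2\qquad\text{with }\Gamma\geq0.
\]
No shorter step is better, so $\dot V(\theta)\leq0$. Hence
\begin{equation}
\label{eq:stationary}
\dot\psi(\theta)\leq-\sqrt n\,\dot\mu(\theta)/\mu(\theta)\leq t/\mu(\theta).
\end{equation}

Fix $0<\tau\leq\min(\theta,2)$. Let
$z=2p(\tau)-\tau\dot p(\tau)=(2-\tau)p+\tau t\one$, and let $\bar z$ be the
mean of its entries. Using $a-1\geq\ln a$,
\[
\tau\dot\psi(\tau)
=\sum_i\Bigl(\frac{z_i}{p_i(\tau)}-\frac{\bar z}{\mu(\tau)}\Bigr)
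\geq\frac{\bar z}{\mu(\tau)}
\Bigl(\psi(\tau)-\sum_i\ln\frac{\bar z}{z_i}\Bigr).
\]
We have $z/\bar z=(1-\lambda)p/\mu+\lambda\one$, where
$\lambda=\tau t/\bar z\in(0,1]$. By convexity the last sum is at most
$(1-\lambda)\psi$. So
\begin{equation}
\label{eq:contract}
\psi(\tau)\leq(1-\lambda)\psi+\lambda\,\mu(\tau)\dot\psi(\tau)/t.
\end{equation}
If $\theta\leq2$, then~(\ref{eq:stationary}) and~(\ref{eq:contract}) give
$\psi^+\leq\max(\psi,1)$.

Now suppose $\theta>2$. Since $V(\theta)\leq V$, we have
$\mu(\theta)\leq\mu e^{\psi/\sqrt n}\leq1.06\mu$. Together with
$\theta\leq\sqrt n/20$, this gives $\Gamma\theta^2\leq0.11\mu$, and
$0.95\mu\leq\mu(\tau)\leq1.06\mu$ on $[0,\theta]$. Therefore
\[
\dot\mu(\tau)^2\leq t^2/n+4\Gamma^2\tau^2\leq t^2/n+2\Gamma\mu(\tau).
\]
So the second derivative of $n\ln\mu(\tau)$ is at least
$-t^2/\mu(\tau)^2\geq-2$. The function
$\psi(\tau)-n\ln\mu(\tau)=-\sum_i\ln p_i(\tau)$ is convex, so
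$\ddot\psi\geq-2$. With~(\ref{eq:stationary}), this gives
$\dot\psi(2)\leq2\theta$. At $\tau=2$ we have $\lambda=1$, and $t\geq\mu/2$,
so~(\ref{eq:contract}) gives $\psi(2)\leq5\theta$. Finally,
$V(\theta)\leq V(2)$ and $-\sqrt n\,\dot\mu(\tau)/\mu(\tau)\leq2$ give
\[
\psi^+\leq\psi(2)+\sqrt n\ln\frac{\mu(2)}{\mu(\theta)}
\leq7\theta\leq10\theta.\qedhere
\]
\end{proof}

\end{document}
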